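\documentclass[aps,nofootinbib,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\idle}{\mathrm{idle}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the do-calculus for cyclic and fine-tuned causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The do-calculus tells us when an intervention can be ignored or replaced by an observation. Vilasini and Colbeck showed that its three rules hold in causal models with cycles, fine-tuning and non-classical latent causes, as long as d-separation implies conditional independence. Their proof, like Pearl's, has one argument for the second rule and a case analysis for the third. Here we obtain both rules from a single short lemma about directed graphs, proved directly from the definition of d-separation. An open path that ends at an intervention node satisfies a condition on each of its steps separately, and the proof consists of choosing a walk that satisfies this condition and goes against as few arrows as possible. As an application, we give a brief proof that affects causal loops force the causal structure to be cyclic.
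\end{abstract}

\maketitle

\section{Introduction}

To learn about causes from data, one has to relate what happens when a system is watched to what happens when it is manipulated. For classical acyclic models, Pearl's do-calculus~\cite{Pearl1995} does this with three rules, each conditional on a d-separation in a graph from which some edges have been deleted. Vilasini and Colbeck~\cite[Theorem~IV.1]{VC} extended the rules to models that can be cyclic and fine-tuned, and whose latent nodes can be quantum or post-quantum. We take this to be the main theorem of~\cite{VC}, because it is what turns signalling into information about the causal structure. The results on causal loops in that paper and its sequels~\cite{VCPRL,Grothus,GV2026} depend on it.

Previous work shows that the difficulty is graphical. One attaches intervention nodes to the graph, and once these are known to be d-separated from the outcome, Rules~2 and~3 follow immediately. Several treatments of cyclic models adopt such a separation as the hypothesis of the rules~\cite{FM2019,BM2026}. For the theorem of~\cite{VC}, it must be deduced from Pearl's hypotheses. The proof in~\cite{VC} does so separately for the two rules, following~\cite{Pearl1995}. Its argument for Rule~3, which goes back to Galles, has two cases, one of them with three subcases. The closest argument to ours is that of Tucci~\cite{Tucci} for acyclic graphs, who handles Rule~3 by cutting a path at the first intervened node and examining the arrows there. He treats Rule~2 by a different method, which uses a factorisation of the distribution. Malinsky, Shpitser and Richardson~\cite{MSR} have a brief derivation from potential outcomes, which rests on a Markov property for single world intervention graphs and on a translation of Pearl's hypotheses into that language. Neither a factorisation nor potential outcomes are available in the models of~\cite{VC}.

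In this work we prove Rules~2 and~3 together, by one extremal choice and with no case analysis on the shape of a path. We use no alternative characterisation of d-separation, no graphoid axioms and no result of~\cite{VC}. Several of the underlying ideas are known. The intervention nodes are Pearl's~\cite{Pearl1995}. Regarding both rules as the invariance of a conditional distribution goes back to Spirtes, Glymour and Scheines~\cite[Chapter~7]{SGS} (see also~\cite{Zhang}, and~\cite{HDC} for a single rule in another formalism). It is also standard to study d-separation through walks and reachability~\cite{GVP,Shachter,Forre2021}, or through connectivity after deleting edges~\cite{Darwiche}. Our contribution is to combine a condition on single steps with minimising the number of backward steps. We are not aware of an earlier proof along these lines.

\bigskip
\textbf{Summary of contributions.} Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:motivation} explains the idea with two examples. The results are as follows.
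\begin{itemize}
\item In Section~\ref{sec:rules} we state the graphical lemma (Lemma~\ref{lem:main}) and the do-calculus (Theorem~\ref{thm:main}), in the full generality of~\cite{VC}.
\item In Section~\ref{sec:loops} we apply Rule~3 to recover both theorems of~\cite{VC} on affects causal loops (Theorems~VI.1 and~B.1 there) from one inequality. The remaining theorem of~\cite{VC}, on space-time embeddings, is a direct consequence of its definitions and we do not revisit it.
\end{itemize}
A reader who wants only the new proof needs Section~\ref{sec:prelim}, the two statements in Section~\ref{sec:rules}, and Appendix~\ref{app:main}.

\section{Preliminaries: Causal models and interventions}
\label{sec:prelim}

Graphs are finite and directed, and may have directed cycles, including cycles of length two. We write $AB$ for the union of the sets $A$ and $B$. The edge $U\to V$ has \emph{tail} $U$ and \emph{head} $V$. A \emph{walk} is a sequence of consecutive \emph{steps}, each crossing an edge either \emph{forward} (from tail to head) or \emph{backward}. A \emph{path} is a walk that repeats no node. A \emph{collider} of a path is a node that is reached by a forward step and left by a backward step. The set $\an(C)$ of \emph{ancestors} of $C$ consists of $C$ and all nodes with a directed path to $C$.

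\begin{definition}[d-separation]
A path is \emph{open} given $C$ if its colliders lie in $\an(C)$ and its other nodes lie outside $C$. For disjoint sets $A$, $B$ and $C$, we write $(A\perp^d B|C)_{\cG}$ if no path from $A$ to $B$ in $\cG$ is open given $C$.
\end{definition}

\begin{definition}[Causal model~\cite{VC}]
\label{def:model}
A \emph{causal model} is a graph $\cG$ with a set $S$ of observed nodes, which are random variables, and a distribution $P_{\cG}$ on $S$ with the \emph{d-separation property}: whenever $A,B,C\subseteq S$ are disjoint and $(A\perp^d B|C)_{\cG}$, the sets $A$ and $B$ are independent given $C$.
\end{definition}

Nothing is assumed about the unobserved nodes, and there may be further independences, so non-classical and fine-tuned models are included.

We write $\cG_{\overline{X}}$ for $\cG$ without the edges entering $X$, and $\cG_{\underline{Z}}$ for $\cG$ without the edges leaving $Z$. The \emph{augmented graph} $\cG_{I_Z}$ has a new observed node $I_V$ and a new edge $I_V\to V$ for each $V\in Z$. These \emph{intervention nodes} form the set $I_Z$. The \emph{post-intervention graph} is $\cG_{\Do(X)}:=(\cG_{\overline{X}})_{I_X}$. An intervention node has just one edge and no parents. It is therefore never an interior node of a path, and adding it changes neither ancestry nor d-separation among the other nodes.

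Each $I_V$ takes the value $\idle$ or a value $\Do(v)$, with a distribution that we are free to choose. In the framework of~\cite{VC}, the post-intervention and augmented graphs again carry causal models. For disjoint $X,Z\subseteq S$, the distribution $Q$ of the model on $(\cG_{\Do(X)})_{I_Z}$ satisfies
\begin{subequations}
\label{eq:int}
\begin{align}
Q(s\,|\,I_Z=\idle)&=P_{\cG_{\Do(X)}}(s),\label{eq:idle}\\
Q(s\,|\,I_Z=\Do(z))&=P_{\cG_{\Do(XZ)}}(s\,|\,z)\label{eq:do}
\end{align}
\end{subequations}
for all values $s$ of $S$. These are the defining equations of an intervention~\cite[Eqs.~(4a)--(4d)]{VC}, applied to the model on $\cG_{\Do(X)}$ just as in the original proof.\footnote{Equation~\eqref{eq:idle} says that idle intervention nodes leave the whole model unchanged. The corresponding equation in~\cite{VC} is displayed for the nodes outside $Z$, but the accompanying definition and the proof of Rule~2 there include $Z$.} We use the notation of discrete variables, and an equality of conditional probabilities is asserted whenever both sides are defined (see Remark~\ref{rem:general} for other variables).

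\section{Motivation for a single graphical argument}
\label{sec:motivation}

Rules~2 and~3 delete different edges. The first example shows that both deletions have the same origin.

\begin{example}[The edges next to an intervention]
Let $V\in Z$ and condition on a set $C$. A path that ends with $U\leftarrow V\leftarrow I_V$ is blocked at $V$ exactly when $V\in C$. A path that ends with $U\to V\leftarrow I_V$ is blocked at $V$ exactly when $V\notin\an(C)$. This suggests deleting the edges that leave $Z\cap C$ and those that enter $Z\setminus\an(C)$. If $C$ contains $Z$, only the first kind occurs, as in Rule~2. If $C$ is disjoint from $Z$, only the second kind occurs, as in Rule~3.
\end{example}

The task is then to turn an open path ending in $I_Z$ into a path ending in $Z$ that avoids the deleted edges and is open \emph{without} conditioning on $Z$. The second example shows that shortening the path does not suffice.

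\begin{example}[A collider opened by $Z$]
Let the graph consist of $Y\to M\leftarrow U\to Z$ and $M\to N_1\to N_2\to Z$. The path $Y\to M\leftarrow U\to Z\leftarrow I_Z$ is open given $Z$. Its initial part $Y\to M\leftarrow U\to Z$ is the shortest path from $Y$ to $Z$, but is blocked at $M$ when we stop conditioning on $Z$. The path we need is $Y\to M\to N_1\to N_2\to Z$. It is longer, but has fewer backward steps.
\end{example}

Colliders of this kind are not discussed in the proof of Rule~2 in~\cite{VC}. Minimising the number of backward steps takes care of all of them at once.

\section{The rules of do-calculus}
\label{sec:rules}

The following lemma makes this precise. It and the theorem are proven in Appendix~\ref{app:main}.

\begin{lemma}
\label{lem:main}
Let $Y$, $Z$ and $C$ be sets of nodes of a directed graph $\cH$, with $Y$ disjoint from $ZC$. Form $\cK$ from $\cH$ by deleting the edges that leave $Z\cap C$ and the edges that enter $Z\setminus\an(C)$. Then
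\[
(Y\perp^d Z\,|\,C\setminus Z)_{\cK}\quad\Rightarrow\quad(Y\perp^d I_Z\,|\,C)_{\cH_{I_Z}}.
\]
\end{lemma}

\begin{theorem}[{\cite[Theorem~IV.1]{VC}}]
\label{thm:main}
Let $X$, $Y$, $Z$ and $W$ be disjoint sets of observed nodes in a causal model with graph $\cG$, and let $Z(W)$ consist of the nodes of $Z$ that are not ancestors of $W$ in $\cG_{\overline{X}}$. For all values $x$, $y$, $z$ and $w$,
\begin{align*}
&\textbf{Rule 1:}& P_{\cG_{\Do(X)}}(y|x,z,w)&=P_{\cG_{\Do(X)}}(y|x,w)&&\text{if }(Y\perp^d Z|XW)_{\cG_{\overline{X}}},\\
&\textbf{Rule 2:}& P_{\cG_{\Do(XZ)}}(y|x,z,w)&=P_{\cG_{\Do(X)}}(y|x,z,w)&&\text{if }(Y\perp^d Z|XW)_{\cG_{\overline{X}\underline{Z}}},\\
&\textbf{Rule 3:}& P_{\cG_{\Do(XZ)}}(y|x,z,w)&=P_{\cG_{\Do(X)}}(y|x,w)&&\text{if }(Y\perp^d Z|XW)_{\cG_{\overline{XZ(W)}}}.
\end{align*}
\end{theorem}

\begin{remark}[The set $Z(W)$]
We define $Z(W)$ as Pearl does. The statement in~\cite{VC} does not name the graph in which ancestors are taken. Taking them in $\cG$ can only shrink $Z(W)$, so that fewer edges are deleted. Since deleting edges preserves d-separation, that reading of Rule~3 follows from the one above.
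\end{remark}

\begin{remark}[Variables that are not discrete]
\label{rem:general}
The proof shows that $Y$ is independent of $I_Z$ given $C=XZW$ (Rule~2) or $C=XW$ (Rule~3). For general variables, choose the distribution of $I_Z$ to have atoms at $\idle$ and $\Do(z)$. By Equations~\eqref{eq:int}, the conditional distribution $Q(Y|C)$ is then a version of both sides of the rule.
\end{remark}

\section{Application to causal loops}
\label{sec:loops}

This section is not needed for Theorem~\ref{thm:main}. We begin by recalling some notions from~\cite{VC}. Let $A$, $B$ and $D$ be disjoint sets of observed nodes, with $A$ and $B$ non-empty. Then $A$ \emph{affects} $B$ \emph{given} $\Do(D)$ if $P_{\cG_{\Do(AD)}}(B|a,d)\neq P_{\cG_{\Do(D)}}(B|d)$ for some $a$ and $d$. We write $A\rhd B$ if $A$ affects $B$ \emph{irreducibly}, meaning that every non-empty $A'\subseteq A$ affects $B$ given $\Do(A\setminus A')$.

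A \emph{chain} from a non-empty set $B_0$ to a set $T$ is a list of relations $A_1\rhd B_1,\ldots,A_n\rhd B_n$ with $n\geq1$ and $B_n\subseteq T$. It is \emph{complete} if $B_{i-1}\subseteq A_i$ for all $i$. Each affects causal loop of Types~1--8 in~\cite{VC} contains, by its definition, one of the following patterns.
\begin{itemize}
\item[(a)] Types 1--5: a complete chain from a set to itself.
\item[(b)] Type 6: a relation $A\rhd B$, with a complete chain from $\{V\}$ to $A$ for every $V\in B$.
\item[(c)] Types 7 and 8: a relation $A\rhd B$, with a chain from $B$ to $A$ such that whenever $B_{i-1}\not\subseteq A_i$, there is a complete chain from $B_{i-1}\setminus A_i$ to $B_{i-1}$.
\end{itemize}

\begin{theorem}[{\cite[Theorems~VI.1 and~B.1]{VC}}]
\label{thm:loops}
If the affects relations of a causal model contain pattern (a), (b) or (c), then its graph has a directed cycle.
\end{theorem}

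The proof is in Appendix~\ref{app:loops}. Its first step rederives the causal inference rule of~\cite[Corollary~IV.3]{VC} in the form we need. A systematic graphical treatment of more general loops can be found in~\cite{Grothus}.

\section{Summary and conclusions}

The graphs in Rules~2 and~3 are two instances of one construction, and both rules follow from one lemma about it. Because the condition imposed on walks in the proof concerns single steps, walks can be cut and joined without examining what happens at the joint. This is what removes the case analysis, and it also means that directed cycles need no special treatment.

\section{Open questions}

Some cyclic models violate the d-separation property and are described instead by $\sigma$-separation~\cite{FM2017} or $p$-separation~\cite{FGV}. They lie outside the theorem of~\cite{VC}. Our argument uses that every conditioned non-collider blocks a path, which is not so for $\sigma$-separation. We have not determined whether it can be adapted to either criterion.

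\appendix

\section{Proofs of all results}

\subsection{Proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Call a step from $U$ to $V$ \emph{allowed} if it has the form
\[
U\to V\ \text{ with } U\notin C \text{ and } V\in\an(C),\qquad\text{or}\qquad U\leftarrow V\ \text{ with } V\notin C.
\]
An allowed step in $\cH$ that starts outside $Z$ uses an edge of $\cK$, since the tail of this edge is not in $C$ and its head is not in $Z\setminus\an(C)$.

Suppose that some path from $Y$ to $I_Z$ in $\cH_{I_Z}$ is open given $C$. The tails of its edges are not colliders, so they lie outside $C$. Its last step is backward, so every maximal run of forward steps ends at a collider and hence stays in $\an(C)$. Dropping the last step therefore leaves a walk of allowed steps from $Y$ to $Z$ in $\cH$.

Among all such walks, consider those with the fewest backward steps, and let $\pi$ be a shortest of these. Then $\pi$ repeats no node and meets $Z$ only at its end, since otherwise we could omit steps. Hence $\pi$ is a path in $\cK$. Each of its non-colliders is an end node or the tail of one of its edges, and so lies outside $C\setminus Z$.

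Let $M$ be a collider of $\pi$. It is reached by an allowed forward step, so $M\in\an(C)$. A shortest directed path $\delta$ from $M$ to $C$ (of length zero if $M\in C$) consists of allowed steps. It does not meet $Z$, for otherwise following $\pi$ to $M$ and then $\delta$ would reach $Z$ with fewer backward steps than $\pi$. Thus $\delta$ lies in $\cK$ and ends in $C\setminus Z$. This shows that $\pi$ is open in $\cK$ given $C\setminus Z$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cH=\cG_{\overline{X}}$. This differs from $\cG_{\Do(X)}$ only by the nodes $I_X$, which do not alter d-separation among the other nodes. Rule~1 is therefore an instance of the d-separation property of $P_{\cG_{\Do(X)}}$.

For Rule~2 put $C=XZW$, so that $Z\cap C=Z$ and $Z\setminus\an(C)=\emptyset$. For Rule~3 put $C=XW$, so that $Z\cap C=\emptyset$ and, because $X$ has no parents in $\cH$, $Z\setminus\an(C)=Z(W)$. The hypothesis of each rule is now exactly that of Lemma~\ref{lem:main}. By the lemma and the d-separation property of $Q$, the sets $Y$ and $I_Z$ are independent given $C$. Give $I_Z=\idle$ and $I_Z=\Do(z)$ positive probability, and let $c$ be $(x,z,w)$ or $(x,w)$ respectively. Then
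\[
P_{\cG_{\Do(XZ)}}(y|x,z,w)\overset{\eqref{eq:do}}{=}Q(y\,|\,c,I_Z=\Do(z))=Q(y\,|\,c,I_Z=\idle)\overset{\eqref{eq:idle}}{=}P_{\cG_{\Do(X)}}(y|c).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loops}}
\label{app:loops}

\begin{proof}
Suppose that $\cG$ is acyclic. Number its nodes so that the numbers increase along every edge, and let $m(T)$ be the largest number in a non-empty set $T$. We claim that
\[
A\rhd B\quad\Rightarrow\quad m(A)<m(B).
\]
Let $V$ be the highest node of $A$ and put $D=A\setminus\{V\}$. Since $V$ affects $B$ given $\Do(D)$, Rule~3 with $(X,Y,Z,W)=(D,B,\{V\},\emptyset)$ shows that some path from $V$ to $B$ is open given $D$ in $\cG_{\overline{A}}$. No node of $A$ has a parent in this graph, so the path starts forward and has no collider. It is thus directed, which proves the claim.

Consequently, a chain from $B_0$ to $T$ gives $m(B_0)<m(T)$ provided that $m(B_{i-1})\leq m(A_i)$ for all $i$. Complete chains satisfy this proviso, which excludes (a). In (b), the highest node $V$ of $B$ gives $m(A)<m(B)=m(\{V\})<m(A)$, a contradiction. In (c), whenever $B_{i-1}\not\subseteq A_i$ we have $m(B_{i-1}\setminus A_i)<m(B_{i-1})$, so the highest node of $B_{i-1}$ lies in $A_i$. The proviso holds again, and we obtain the contradiction $m(A)<m(B)<m(A)$.
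\end{proof}

\end{document}
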